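# EUCLIDEAN NORMS MAXIMIZE THE RECIPROCITY OF NEAREST NEIGHBORS

Claude

*Autonomous unpublished manuscript*

> Let $X_1,X_2,\dots$ be i.i.d. points in $\mathbf R^d$, $d\ge2$, with an a.e. continuous density. The fraction of the first $n$ points that are the $l$th nearest neighbor of their own $r$th nearest neighbor has an almost sure limit $t_r(l)$, which depends on the norm but not on the density. We show that each sum $\sum_{r\le k}\sum_{l\le m}t_r(l)$ is largest when the norm comes from an inner product, and only then. For $d=2$ we also find the smallest value of $t_1(1)$. It equals $4\log(7/6)$ and is attained exactly when the unit ball is a parallelogram. Consequences are given for nearest neighbor graphs, mean ranks and a two-sample test.

*AMS subject classifications.* Primary 60D05; secondary 52A40, 62G10.

*Key words and phrases.* Mutual nearest neighbors, normed spaces, affine isoperimetric inequality, Riesz rearrangement inequality, covariogram.

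**1. Introduction.** How often a random point is the nearest neighbor of its own nearest neighbor has been studied in ecology, psychology and statistics [Clark and Evans (1955), Schwarz and Tversky (1980), Pickard (1982), Schilling (1986), Bahadır and Ceyhan (2018)], mostly for Euclidean distance.

Let $X_1,X_2,\dots$ be i.i.d. points with an a.e. continuous density $f$ on $\mathbf R^d$, $d\ge 2$, and fix a norm $\|\cdot\|$ with unit ball $K$. Let $R_n^{(l,r)}$ count the points among $X_1,\dots,X_n$ that are the $l$th nearest neighbor of their own $r$th nearest neighbor. Henze (1987) found $t_r(l)=\lim n^{-1}E[R_n^{(l,r)}]$, and Henze and Voigt [(1992), Theorem 3.1] proved that $n^{-1}R_n^{(l,r)}\to t_r(l)$ almost surely.

The density disappears in this limit, but the norm does not. We ask which norm makes the neighbor relation most reciprocal. Put

$$M_{k,m}=\sum_{r=1}^k\sum_{l=1}^m t_r(l).$$

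We prove that, for all $d$, $k$ and $m$, the maximizers of $M_{k,m}$ are exactly the ellipsoids (Theorem 2.5). In the plane we also find the minimizers of $M_{1,1}=t_1(1)$ (Theorem 3.4). Thus every planar norm satisfies

$$0.6166\ldots=4\log\frac76\ \le\ t_1(1)\ \le\ \frac{6\pi}{8\pi+3\sqrt3}=0.6215\ldots,$$

with equality only for parallelograms on the left and ellipses on the right. We know of no earlier work on these extremal problems. We do not determine the minimum of $M_{k,m}$ when $d\ge3$ or $(k,m)\neq(1,1)$.

The closest geometric results come from rearrangement. Ellipsoids maximize integrals of powers of the covariogram $x\mapsto|K\cap(K+x)|$ at fixed volume [Kiener (1986)]. They also maximize the probability that two uniform points of $K$ lie within a given $\|\cdot\|$-distance [see Gluskin and Milman (2004)]. Other functionals of the covariogram, such as the areas of its superlevel sets in the plane, are not maximized by ellipsoids [Haddad (2024)].

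In our problem, $t_1(1)$ is the average over directions of a *convex* function of the overlap of two balls. Rearrangement shows that ellipsoids have the largest mean overlap. But their overlap is constant, so convexity favors every other body. The main point is that any variation of the overlap costs more in the mean than it gains through convexity.

We use the following form of the rearrangement inequality. Write $|A|$ for Lebesgue measure, $A^*$ for the centered Euclidean ball of volume $|A|$, and

$$J(A_1,A_2,A_3)=\big|\{(x,y)\in A_1\times A_2:\ x-y\in A_3\}\big|.$$

LEMMA 1.1 [Riesz (1930), Sobolev (1938), Burchard (1996)]. *For measurable sets of finite positive volume in $\mathbf R^d$,*

$$J(A_1,A_2,A_3)\le J(A_1^*,A_2^*,A_3^*).$$

*If equality holds and the three volumes are equal, then each $A_i$ is an ellipsoid up to a null set.*

**2. Main result.** Let $g(x)=|K\cap(K+x)|/|K|$. For $u\in\partial K$, put

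$$p(u)=g(u),\qquad q(u)=\frac1{2-p(u)}.$$

The sets $K\cap(K+u)$ and $K\cap(K-u)$ have equal volumes and disjoint interiors. Hence $p\le1/2$ and $1/2\le q\le2/3$.

Let $\nu$ be the cone measure on $\partial K$, defined by $\nu(A)=|\{su:u\in A,\ 0\le s\le1\}|/|K|$, and let $\bar p=\int p\,d\nu$. The law of $p$ under $\nu$ is unchanged by invertible linear maps of $K$. For ellipsoids, $p$ and $q$ are constants, which we call $p_d$ and $q_d$. For example, $p_2=2/3-\sqrt3/(2\pi)$ and $p_3=5/16$.

In this section we scale the norm so that $|K|=1$. Polar coordinates then take the form

$$\int F(x)\,dx=\int_{\partial K}\int_0^\infty F(v^{1/d}u)\,dv\,\nu(du).\tag{2.1}$$

For a number $q\in[1/2,2/3]$, let

$$a=1-q,\qquad c=2q-1,\qquad \Delta=1-a(x+y)-cxy,$$

and define polynomials $\tau_{r,l}$ by

$$\sum_{r,l\ge1}\tau_{r,l}(q)\,x^{r-1}y^{l-1}=\frac q\Delta .\tag{2.2}$$

The first lemma is Henze's formula in terms of generating functions. Henze and Voigt (1992) describe the measure in it as normalized surface area. For a general norm it must be read as $\nu$, although the two agree for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. Since the distinction matters here, we include the computation.

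LEMMA 2.1. *For all $r,l\ge1$, $t_r(l)=\int\tau_{r,l}(q(u))\,\nu(du)$.*

PROOF. Condition on $X_1=z$, where $f$ is continuous and positive at $z$. The probability that $X_1$ is counted by $R_n^{(l,r)}$ is $n-1$ times the probability that $X_2$ has rank $r$ as seen from $X_1$ and $X_1$ has rank $l$ as seen from $X_2$.

Write $X_2=z+(v/(nf(z)))^{1/d}u$, and consider the balls of radius $\|X_1-X_2\|$ about the two points. The numbers of other points in their intersection and in their two differences converge in law to independent Poisson variables $N,N',N''$ with means $vp$, $v(1-p)$, $v(1-p)$.

Fix a ball about $z$ on which $f(z)/2\le f\le2f(z)$. Positions of $X_2$ outside it contribute $o(1)$. Inside it, for large $n$, the integrand with respect to $dv\,\nu(du)$ is at most $2(2v)^{r-1}e^{-v/4}$. The conditional probability therefore tends to

$$\int_{\partial K}\int_0^\infty P(N+N'=r-1,\ N+N''=l-1)\,dv\,\nu(du).$$

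By bounded convergence in $z$, this is $t_r(l)$. The generating function of the inner integrals is

$$\int_0^\infty \exp\{-v[p(1-xy)+(1-p)(2-x-y)]\}\,dv=\frac q\Delta.\qquad\square$$

Thus $M_{k,m}=\int\varphi_{k,m}(q)\,d\nu$, where $\varphi_{k,m}=\sum_{r\le k}\sum_{l\le m}\tau_{r,l}$. In particular, $t_1(1)=\int q\,d\nu$. The next lemma reduces the maximum problem to this case.

LEMMA 2.2. *Each $\varphi_{k,m}$ is strictly increasing and concave on $[1/2,2/3]$.*

PROOF. Put $s=x+y$ and $w=xy$, so that $\Delta=(1-x)(1-y)+q(s-2w)$. The generating function of the $\varphi_{k,m}$ is $q/((1-x)(1-y)\Delta)$. Differentiation in $q$ gives

$$\sum_{k,m}\varphi_{k,m}'\,x^{k-1}y^{m-1}=\frac1{\Delta^{2}},\qquad \sum_{k,m}\varphi_{k,m}''\,x^{k-1}y^{m-1}=-\frac{2(s-2w)}{\Delta^{3}}.$$

The coefficient of $x^iy^j$ in $\Delta^{-2}$ is

$$\gamma_{i,j}=\sum_{h=0}^{\min(i,j)}\frac{(i+j-h+1)!}{h!\,(i-h)!\,(j-h)!}\,a^{i+j-2h}c^h>0,$$

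which proves monotonicity. It remains to show that $(s-2w)\Delta^{-3}$ has nonnegative coefficients.

The operator $\vartheta=x\partial_x-y\partial_y$ multiplies the coefficient of $x^iy^j$ by $i-j$. Hence

$$\vartheta^2\Delta^{-1}=as\,\Delta^{-2}+2a^2(s^2-4w)\Delta^{-3}$$

has nonnegative coefficients. Since $2a+c=1$, expansion gives

$$(1-c^2w)(s-2w)=a(s^2-4w)+(s-2cw)\Delta,$$

and therefore

$$\frac{2a(s-2w)}{\Delta^{3}}=\frac1{1-c^2w}\left[\vartheta^2\Delta^{-1}+\frac{a(s-4cw)}{\Delta^{2}}\right].$$

It now suffices to prove that $\gamma_{i+1,j}+\gamma_{i,j+1}\ge4c\,\gamma_{i,j}$. The $h$th terms on the left add up to the $h$th term of $\gamma_{i,j}$ multiplied by

$$a(i+j-h+2)\left(\frac1{i-h+1}+\frac1{j-h+1}\right)\ge4a.$$

Finally, $a\ge c$ because $q\le2/3$. □

REMARK. One has $\varphi_{2,2}''(q)=12q-8$. Concavity thus ends exactly at the largest value of $q$ that a norm can produce.

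LEMMA 2.3. *The mean overlap satisfies $J(K,K,K)=\frac32\,\bar p\,|K|^2$.*

PROOF. By scaling, take $|K|=1$. The left side is the measure of the pairs $(x,y)$ for which $x$, $-y$ and $y-x$ all lie in $K$. Permuting these three vectors preserves Lebesgue measure, and ties between their norms form a null set. So we may require that $x$ be the longest and multiply by 3. For $x=v^{1/d}u$, the admissible $y$ then have volume $vp(u)$. Now apply (2.1) with $0\le v\le1$. □

LEMMA 2.4. *For $0<h\le1/2$,*

$$\int(g-h)_+\,dx\ \ge\ \frac32\,\bar p-h+\int(p-h)^2\,d\nu.$$

PROOF. Since $\int_Kg=J(K,K,K)$, Lemma 2.3 and (2.1) show that the left side equals $\frac32\bar p-h+\int H\,d\nu$, where

$$H(u)=\int_0^1\big(h-g(v^{1/d}u)\big)_+dv+\int_1^\infty\big(g(v^{1/d}u)-h\big)_+dv.$$

Fix $u$ and write $p=p(u)$. For $0\le\rho<\rho'<2$, the homothety with center $u$ and ratio $(2-\rho')/(2-\rho)$ maps $K\cap(K+\rho u)$ into $K\cap(K+\rho'u)$, because $K$ is convex and contains $\pm u$. Hence $g(\rho u)/(2-\rho)^d$ is nondecreasing in $\rho$. Together with $\rho(2-\rho)\le1$ and $\rho^d+(2-\rho)^d\ge2$, this gives

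$$g(v^{1/d}u)\le p/v\quad(0<v\le1),\qquad g(v^{1/d}u)\ge p(2-v)\quad(1\le v\le2).$$

If $p\ge h$, it follows that

$$H(u)\ge\int_1^2\big(p(2-v)-h\big)_+dv=\frac{(p-h)^2}{2p}.$$

If $p<h$, it follows that

$$H(u)\ge\int_{p/h}^1\Big(h-\frac pv\Big)dv\ge\int_{p/h}^1(hv-p)\,dv=\frac{(p-h)^2}{2h}.$$

Both denominators are at most 1. □

These lemmas combine to give the extremal property of ellipsoids.

THEOREM 2.5. *For every norm on $\mathbf R^d$ and all $k,m\ge1$,*

$$M_{k,m}\le\varphi_{k,m}(q_d)\qquad\text{and}\qquad\bar p\le p_d.$$

*In particular, $t_1(1)\le q_d$. Equality holds in any one of these inequalities if and only if $K$ is an ellipsoid.*

PROOF. Ellipsoids give equality by Lemma 2.1. Suppose that $K$ is not an ellipsoid. Let $h=p_d$ and $L=\{g>h\}$. Let $B=K^*$, with covariogram $g_B$. The function $g_B-h$ is positive in the interior of $B$ and negative outside $B$. By Lemmas 1.1 and 2.3,

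$$\begin{aligned}\int(g-h)_+\,dx&=J(K,K,L)-h|L|\ \le\ J(B,B,L^*)-h|L^*|\\&=\int_{L^*}(g_B-h)\,dx\ \le\ \int_B(g_B-h)\,dx=\frac h2 .\end{aligned}$$

The second inequality is strict unless $|L|=1$, and in that case the first is strict by Lemma 1.1. Lemma 2.4 now yields

$$\int\Big[p-h+\frac23(p-h)^2\Big]d\nu<0.\tag{2.3}$$

In particular $\bar p<p_d$. Next, use the identity

$$\frac1{2-p}=\frac1{2-h}+\frac1{(2-h)^2}\left[p-h+\frac{(p-h)^2}{2-p}\right].\tag{2.4}$$

Since $1/(2-p)\le2/3$, (2.3) and (2.4) give $\int q\,d\nu<q_d$. By Lemma 2.2 and Jensen's inequality,

$$M_{k,m}\le\varphi_{k,m}\Big(\int q\,d\nu\Big)<\varphi_{k,m}(q_d).\qquad\square$$

**3. A reverse inequality in the plane.** Let $d=2$, and drop the normalization $|K|=1$. For the square $Q=[-1,1]^2$ we have $p(1,s)=(2-|s|)/4$. So $p$ is uniformly distributed on $[1/4,1/2]$, which gives $\bar p=3/8$ and $t_1(1)=4\log(7/6)$.

For general $K$, choose a centered parallelogram of least area containing $K$, and apply a linear map that turns it into $Q$. Then $K$ contains the unit vectors $\pm e_1,\pm e_2$. This is Auerbach's classical argument: the coordinate functionals $\ell_1,\ell_2$ maximize $|\det|$ among pairs in the dual unit ball, so every $\ell$ in that ball satisfies $|\ell(e_1)|=|\det(\ell,\ell_2)|\le1$, and likewise for $e_2$. Put

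$$\eta=\eta(K)=\frac12\left(\frac{|Q|}{|K|}-1\right).$$

This linear invariant is continuous in $K$ and vanishes only for parallelograms.

The set $D=Q\setminus K$ has one piece in each quadrant, and opposite pieces have equal areas. Call these areas $A_1,A_2$, and let $S=A_1+A_2$. Then

$$|K|=4-2S,\qquad\eta=\frac{S}{2(2-S)}.\tag{3.1}$$

LEMMA 3.1. *If $u,u'$ are the endpoints of an arc $\Gamma\subset\partial K$, then $|p(u)-p(u')|\le2\nu(\Gamma)$.*

PROOF. By approximation, we may assume that $K$ is smooth and strictly convex. The curves $\partial K$ and $\partial K+u$ then cross at two points $z,z'$. Reflection in $u/2$ exchanges these points, so $z+z'=u$.

Let $u$ move counterclockwise with velocity $e$, and put $\ell=\det(\cdot,e)$. The segment from $0$ to $u$ sweeps out area at rate $\ell(u)/2$. The rate of change of $|K\cap(K+u)|$ is the flux of $e$ through an arc from $z$ to $z'$, namely $\pm\ell(z-z')$.

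As $e$ is tangent at $u$, we have $\ell(z),\ell(z')\le\ell(u)$. These two numbers add up to $\ell(u)$, so both lie in $[0,\ell(u)]$. Hence $|\ell(z-z')|\le\ell(u)$, and integration finishes the proof. □

LEMMA 3.2. *For every planar norm, $\bar p\ge3/8+\eta/6-2\eta^2$.*

PROOF. Consider a piece $C$ of $D$ with area $A$, in the coordinates $x=1-|z_1|$, $y=1-|z_2|$. It is obtained from the triangle $\{x,y\ge0,\ x+y\le1\}$ by removing a convex set $C'$ that contains the hypotenuse and has area $b=1/2-A$. We claim that

$$\int_C(x+y)\le\frac A3+\frac{2A^2}3,\qquad\int_Cxy\le\frac{3A^2}{16}.\tag{3.2}$$

The first bound is an equality if $b=0$, so let $b>0$. Let $\lambda(s)$ be the length, measured in $x$, of $C'\cap\{x+y=1-s\}$. This function is concave on its support, with $\lambda(0)=1$ and integral $b$. Its support therefore lies in $[0,2b]$. The difference $\lambda(s)-(1-s/(2b))_+$ has integral zero and is first nonnegative, then nonpositive. Thus $\int s\lambda(s)\,ds\le2b^2/3$, and

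$$\int_C(1-x-y)\ge\frac16-\frac23b^2=\frac23(A-A^2).$$

This is the first bound.

For the second, $C$ is the region under the graph of a convex nonincreasing function $\psi$ with $\psi(1)=0$. Monotonicity gives $x\psi(x)\le\int_0^x\psi$. Where $x\psi(x)>0$, a supporting line at $(x,\psi(x))$ cuts off a triangle under the graph with area at least $2x\psi(x)$. Hence also $x\psi(x)\le A/2$, and

$$\int_Cxy=\frac12\int_0^1x\psi(x)^2dx\le\frac12\int_0^A\min(s,A/2)\,ds=\frac{3A^2}{16}.$$

This proves (3.2).

Since $|Q\cap(Q+z)|=(1+x)(1+y)$, we obtain

$$J(D,Q,Q)\le2\sum_{i=1}^2\Big(\frac43A_i+\frac{41}{48}A_i^2\Big).$$

Two points in the same piece of $D$ have their difference in $Q$, so $J(D,D,Q)\ge2(A_1^2+A_2^2)$. On centrally symmetric sets, $J$ is symmetric in its arguments. Also $J(Q,Q,Q)=9$ and $J(D,D,D)\le J(D,D,Q)$. Inclusion–exclusion now gives

$$\begin{aligned}J(K,K,K)&\ge9-3J(D,Q,Q)+2J(D,D,Q)\\&\ge9-8S-\tfrac98(A_1^2+A_2^2)\ \ge\ 9-8S-\tfrac54S^2.\end{aligned}$$

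By Lemma 2.3 and (3.1),

$$\bar p-\frac38\ge\frac{S-\frac72S^2}{6(2-S)^2}=\frac\eta6-2\eta^2.\qquad\square$$

This bound is useful only near the square. To extend it, we use the vertex-sliding method of Mahler (1939), together with a concavity property of $J$ in the plane.

LEMMA 3.3. *For every $\eta_0\in[0,\eta(K)]$, we have $\bar p\ge3/8+\eta_0/6-2\eta_0^2$.*

PROOF. By continuity, we may assume that $K$ is a polygon. It suffices to join $K$ to a parallelogram by a continuous path of symmetric convex polygons along which $\bar p$ never exceeds its initial value. Indeed, $\eta$ takes the value $\eta_0$ somewhere on such a path, and Lemma 3.2 applies there.

Suppose that $K$ has at least six vertices. Choose a vertex $z$, and take the vertical axis parallel to the segment joining the two adjacent vertices. Move $z$ vertically by $\theta$ and $-z$ by $-\theta$. The resulting polygon $K_\theta$ is convex for $\theta$ in a compact interval with $0$ in its interior, and it has fewer vertices at both ends of this interval. Its vertical chord over $x$ is

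$$[m(x)-h(x),\ m(x)+h(x)],$$

where $h$ is even and does not depend on $\theta$, while $m$ is odd in $x$ and affine in $\theta$. In particular, the area is constant.

We claim that $J(K_\theta,K_\theta,K_\theta)$ is concave in $\theta$. By Fubini's theorem, it is the integral, over abscissas with $x_1+x_2+x_3=0$, of

$$\beta(m_1+m_2+m_3),\qquad\beta=1_{[-h_1,h_1]}*1_{[-h_2,h_2]}*1_{[-h_3,h_3]},$$

where $m_i=m(x_i)$ and $h_i=h(x_i)$. Label each triple so that $x_1x_2\ge0$. The convolution of the first two factors is concave on its support. Hence $\beta(s)$ is concave for $|s|\le h_1+h_2-h_3$.

The upper boundary $F=m+h$ is concave with $F(0)\ge0$, so it is subadditive on arguments of the same sign. Thus

$$F(x_3)\le F(-x_1)+F(-x_2),\qquad F(-x_3)\le F(x_1)+F(x_2).$$

These inequalities say exactly that $|m_1+m_2+m_3|\le h_1+h_2-h_3$. The argument of $\beta$ therefore stays in the interval of concavity, which proves the claim.

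By Lemma 2.3, $\bar p$ is concave in $\theta$. On at least one side of $0$ it does not exceed its initial value. Move to that end of the interval, and repeat until four vertices remain. □

THEOREM 3.4. *For every norm on $\mathbf R^2$,*

$$t_1(1)\ge4\log\frac76\qquad\text{and}\qquad\bar p\ge\frac38 .$$

*Equality holds in either inequality if and only if $K$ is a parallelogram.*

PROOF. Parallelograms give equality, so suppose that $\eta>0$. Lemma 3.3 with $\eta_0=\min(\eta,1/30)$ shows that $\bar p>3/8$.

If $\eta\ge1/30$, the same lemma gives $\bar p\ge3/8+1/300$. By Jensen's inequality,

$$t_1(1)\ge\frac1{2-\bar p}\ge\frac{600}{973}=0.61664\ldots>0.61660\ldots=4\log\frac76 .$$

Now let $0<\eta<1/30$. Put $h=1/4+3\eta$ and $\chi(y)=(y-h)^2/(2-y)$. Integrate (2.4) for $K$ and for $Q$, and subtract. This gives

$$(2-h)^2\Big(t_1(1)-4\log\frac76\Big)=\bar p-\frac38+\int\chi(p)\,d\nu-4\int_{1/4}^{1/2}\chi(y)\,dy.\tag{3.3}$$

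Intersecting $K$ with $K+e_i$ shortens each chord parallel to $e_i$ by at most 1. Hence

$$p(\pm e_i)\ge\frac{|K|-2}{|K|}=\frac12-\eta.$$

The four points $\pm e_1,\pm e_2$ divide $\partial K$ into arcs of cone measure at least $(1-S)/|K|=1/4-\eta/2$. So the eight arcs of measure $1/8-2\eta$ that start at these points do not overlap. At cone distance $s$ from the start of such an arc, Lemma 3.1 gives $p\ge1/2-\eta-2s\ge h$. Since $\chi$ is nonnegative and increases on $[h,1/2]$,

$$\int\chi(p)\,d\nu\ge4\int_h^{1/2-\eta}\chi(y)\,dy.$$

On the two remaining intervals, the bound $\chi(y)\le\frac23(y-h)^2$ gives

$$4\int_{1/4}^h\chi\le24\eta^3,\qquad4\int_{1/2-\eta}^{1/2}\chi\le\frac83\eta\Big(\frac14-3\eta\Big)^2=\frac\eta6-4\eta^2+24\eta^3.$$

By Lemma 3.2, the right side of (3.3) is therefore at least $2\eta^2(1-24\eta)>0$. □

**4. Applications.** The points are i.i.d. with an a.e. continuous density, as before.

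4.1. *Nearest neighbor graphs.* The mutual $k$-nearest neighbor graph joins two points if each is among the $k$ nearest neighbors of the other. The undirected $k$-nearest neighbor graph joins them if at least one is. The numbers of edges per point converge almost surely to $M_{k,k}/2$ and $k-M_{k,k}/2$, respectively. By Theorem 2.5, inner product norms are the only maximizers of the first limit and the only minimizers of the second.

For $k=1$, each component of the undirected graph contains exactly one mutual pair [see Eppstein, Paterson and Yao (1997)]. The mean component size thus tends almost surely to $2/t_1(1)$. The intersection of two Euclidean unit balls whose centers are at distance 1 lies in a ball of radius $\sqrt3/2$, so $p_d\le(3/4)^{d/2}$. Consequently,

$$4-2(3/4)^{d/2}\le4-2p_d\le\frac2{t_1(1)}\le4.$$

As $d\to\infty$, the limiting mean size approaches 4 exponentially fast, uniformly over all norms.

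4.2. *Mean ranks.* Schwarz and Tversky (1980) also measured reciprocity by the mean rank of a point as seen from its nearest neighbor. For the $r$th neighbor, the limiting distribution of this rank is $(t_r(l))_{l\ge1}$.

THEOREM 4.1. *For every norm on $\mathbf R^d$ and every $r\ge1$,*

$$\sum_{l\ge1}l\,t_r(l)\ge r+1-p_d,$$

*with equality exactly for ellipsoids. If $d=2$, the sum is at most $r+5/8$, with equality exactly for parallelograms.*

PROOF. By (2.2), $\sum_l\tau_{r,l}\,y^{l-1}=q(a+cy)^{r-1}(1-ay)^{-r}$. At $y=1$ this function has value 1 and derivative $r-p$. Hence $\sum_l l\,t_r(l)=r+1-\bar p$, and Theorems 2.5 and 3.4 apply. □

4.3. *A two-sample test.* Pool two independent samples, each of size $n/2$. Let $T_n$ count the ordered pairs of points from the same sample in which the second point is among the $k$ nearest neighbors of the first in the pooled sample. This is the test statistic of Henze (1988). The variance computation below is standard. Theorem 2.5 adds that the Euclidean value bounds it for every norm.

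THEOREM 4.2. *If the two samples have equal sizes and the same a.e. continuous density, then*

$$\lim_{n\to\infty}n^{-1}\operatorname{Var}T_n=\frac{k+M_{k,k}}4\le\frac{k+\varphi_{k,k}(q_d)}4,$$

*with equality if and only if the norm comes from an inner product.*

PROOF. Given the pooled points, the sample labels $\varepsilon_i=\pm1$ are uniformly distributed subject to $\sum\varepsilon_i=0$. Let $a_{ij}\in\{0,1,2\}$ be the number of directed $k$-nearest neighbor edges between points $i$ and $j$. Then

$$T_n=\frac{nk}2+\frac12\sum_{i<j}a_{ij}\varepsilon_i\varepsilon_j,\qquad\sum_{i<j}a_{ij}=nk,\qquad\sum_{i<j}a_{ij}^2=nk+\sum_{r,l\le k}R_n^{(l,r)}.$$

The conditional mean of $T_n$ is thus constant. Each product $\varepsilon_i\varepsilon_j$ has variance $1+O(n^{-2})$. Two distinct products have covariance $O(n^{-1})$ if they share an index and $O(n^{-2})$ otherwise. The degrees of the graph are bounded in terms of $k$ and the norm [Henze and Voigt (1992), proof of Theorem 3.1]. Hence

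$$\operatorname{Var}T_n=\frac14E\sum_{i<j}a_{ij}^2+O(1).$$

Divide by $n$ and apply Theorem 2.5. □

## REFERENCES

BAHADIR, S. and CEYHAN, E. (2018). On the number of reflexive and shared nearest neighbor pairs in one-dimensional uniform data. *Probab. Math. Statist.* **38** 123–137.

BURCHARD, A. (1996). Cases of equality in the Riesz rearrangement inequality. *Ann. of Math.* **143** 499–527.

CLARK, P. J. and EVANS, F. C. (1955). On some aspects of spatial pattern in biological populations. *Science* **121** 397–398.

EPPSTEIN, D., PATERSON, M. S. and YAO, F. F. (1997). On nearest-neighbor graphs. *Discrete Comput. Geom.* **17** 263–282.

GLUSKIN, E. and MILMAN, V. (2004). Geometric probability and random cotype 2. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **1850** 123–138. Springer, Berlin.

HADDAD, J. (2024). On the volume of convolution bodies in the plane. Preprint.

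HENZE, N. (1987). On the fraction of random points with specified nearest-neighbour interrelations and degree of attraction. *Adv. in Appl. Probab.* **19** 873–895.

HENZE, N. (1988). A multivariate two-sample test based on the number of nearest neighbor type coincidences. *Ann. Statist.* **16** 772–783.

HENZE, N. and VOIGT, B. (1992). Almost sure convergence of certain slowly changing symmetric one- and multi-sample statistics. *Ann. Probab.* **20** 1086–1098.

KIENER, K. (1986). Extremalität von Ellipsoiden und die Faltungsungleichung von Sobolev. *Arch. Math.* **46** 162–168.

MAHLER, K. (1939). Ein Minimalproblem für konvexe Polygone. *Mathematica (Zutphen) B* **7** 118–127.

PICKARD, D. K. (1982). Isolated nearest neighbors. *J. Appl. Probab.* **19** 444–449.

RIESZ, F. (1930). Sur une inégalité intégrale. *J. London Math. Soc.* **5** 162–168.

SCHILLING, M. F. (1986). Mutual and shared neighbor probabilities: Finite- and infinite-dimensional results. *Adv. in Appl. Probab.* **18** 388–405.

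SCHWARZ, G. and TVERSKY, A. (1980). On the reciprocity of proximity relations. *J. Math. Psychology* **22** 157–175.

SOBOLEV, S. L. (1938). On a theorem of functional analysis. *Mat. Sb.* **4** 471–497.
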